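\documentclass[review]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\blk}{\operatorname{blk}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\ptr}{\operatorname{ptr}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\UD}{\"Uresin \& Dubois}

\begin{document}

\begin{frontmatter}

\title{In-order asynchronous iterations: three of four notions of convergence are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When messages may be reordered, the convergence of a finite asynchronous iteration is characterised by nested boxes and can be decided. Many real systems deliver messages in order. We show that this changes the theory completely. An iteration may start from a clean state (\emph{static}) or with arbitrary messages left by earlier epochs (\emph{dynamic}), and it may be required to converge \emph{eventually} or \emph{uniformly}, that is, within a fixed number of pseudocycles. We classify all four problems for a function on finite state sets, given by its table, over in-order channels with or without loss. Dynamic uniform convergence is equivalent to the box condition on the whole state space. Both kinds of eventual convergence are $\Pi^0_1$-complete, and static uniform convergence is $\Sigma^0_1$-complete. The lower bounds use at most eight nodes, none of which reads its own state, with finite but arbitrarily large state sets. Dynamic eventual convergence stays undecidable even when every static run is known to converge within five pseudocycles.
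\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $S=S_1\times\dots\times S_n$ and let $F:S\to S$. In an asynchronous iteration, node $i$ repeatedly recomputes its component by applying $F_i$ to whichever values it has last received. The basic problem is to tell from $F$ whether the nodes reach a fixed point whatever the timing~\cite{chazan,frommer}. The standard sufficient condition is that $F$ drives the state through a nested sequence of boxes~\cite{bertsekas,uresin}, in which case $F$ is called an asynchronously contracting operator (ACO). For finite $S$, \UD{}~\cite{uresin} proved that such boxes around the initial state are also necessary. Convergence of a finite iteration can therefore be decided, and it always has a finite certificate.

Daggitt \& Griffin~\cite{dynamic} alter the problem in two ways in order to treat protocols that never stop running. Following~\cite{relaxation}, they require convergence within a fixed number of \emph{pseudocycles}, the asynchronous counterpart of rounds. They also let an epoch begin while messages from earlier epochs are in flight. They prove that box conditions remain sufficient, and ask whether they are necessary.

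In both theories the network may reorder messages, and may deliver an old value again after a newer one. Many systems do neither. The Border Gateway Protocol (BGP), which motivates~\cite{dynamic}, runs over TCP. For such a system boxes are still sufficient, but their absence might only be exposed by schedules that cannot occur. Daggitt \& Griffin~\cite{routing} later showed that the known conditions for routing protocols do not depend on in-order delivery, and took this as evidence that the channel model does not matter for routing. For general finite iterations it is then natural to ask for the exact conditions under in-order delivery.

This paper answers that question. We call a run \emph{static} if it starts from a single arbitrary state, and we speak of \emph{dynamic} convergence if earlier epochs may have left arbitrary messages behind. Convergence is \emph{uniform} if it takes a bounded number of pseudocycles, and \emph{eventual} if no bound is required. For finite $S$, with $F$ given by its table and messages delivered in order, we prove the following.
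\begin{center}
\begin{tabular}{l|ll}
 & eventual & uniform\\ \hline
static & $\Pi^0_1$-complete (Theorem~\ref{thm:se}) & $\Sigma^0_1$-complete (Theorem~\ref{thm:su})\\
dynamic & $\Pi^0_1$-complete (Theorem~\ref{thm:de}) & ACO on $S$ (Theorem~\ref{thm:du})
\end{tabular}
\end{center}
Here $\Sigma^0_1$-complete means equivalent to the halting problem, and $\Pi^0_1$-complete means equivalent to its complement. The table is the same whether or not messages can be lost. No bound on delays is fixed in advance. The hard instances have at most eight nodes, whose state sets grow with the instance.

It follows that no checkable condition, of box type or any other, characterises eventual convergence over in-order channels. A bound on pseudocycles and tolerance of arbitrary stale messages together make the box condition exact, and neither is enough alone. Theorem~\ref{thm:de} also sharpens the objection in~\cite{dynamic} to treating a dynamic iteration as a series of static ones. Dynamic eventual convergence is undecidable even among functions whose static runs all converge within five pseudocycles.

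The difficulty in the lower bounds is that the nodes are not automata. They have no private memory, they cannot tell whether a message is new, and they may act on the same message many times. We use two devices in place of memory. The first is a conservation law: a signal read in order cannot change more often than the signal sent. Comparing the numbers of changes in three binary signals forces data to change only when a clock ticks. The second is that two in-order channels cannot be read at two incomparable pairs of positions, which lets a memoryless node make an irrevocable choice.

Section~\ref{sec:async} gives the model and discusses earlier work. Section~\ref{sec:inorder} introduces in-order runs and their basic properties. Section~\ref{sec:results} proves the four entries of the table, and Section~\ref{sec:conclusion} lists some open questions.

\section{Asynchronous iterations}
\label{sec:async}

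\subsection{Model}

Let $V$ be a set of $n$ nodes, let $S=\prod_{i\in V}S_i$ be non-empty, and let $F:S\to S$. Times are natural numbers.

\begin{definition}[Run]
A \emph{run} of $F$ consists of a start time $\tau\ge0$, states $x(0),x(1),\ldots\in S$ and, for each $t>\tau$, a set $\alpha(t)\subseteq V$ and times $\beta(t,i,j)<t$, such that for $t>\tau$:
\begin{equation*}
x_i(t)=\begin{cases}
F_i\big((x_j(\beta(t,i,j)))_{j\in V}\big) & \text{if $i\in\alpha(t)$}\\
x_i(t-1) & \text{otherwise.}
\end{cases}
\end{equation*}
The states $x(0),\dots,x(\tau)$ are its \emph{history}. The run is \emph{static} if $\tau=0$.
\end{definition}
We say that the nodes in $\alpha(t)$ \emph{activate} at time $t$, and that $i$ then \emph{reads} $j$ at time $\beta(t,i,j)$. In the language of~\cite{dynamic}, a run describes an epoch in which all nodes participate and iterate $F$. Nothing is assumed about earlier epochs, so the history is arbitrary. Any history can indeed be produced by a succession of epochs that iterate constant functions.

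\subsection{Correctness}

\begin{definition}[Pseudocycle]
An interval $[a,b]$ with $a\ge\tau$ is a \emph{pseudocycle} if every node $i$ activates at some $t\in(a,b]$ such that $\beta(s,i,j)\ge a$ for all $j$ and all $s\ge t$.
\end{definition}
Put $t_0=\tau$, and let $t_{k+1}$ be the least $b$ for which $[t_k,b]$ is a pseudocycle, or $\infty$ if there is none. Enlarging a pseudocycle gives a pseudocycle, so $t_k$ is the earliest time by which $k$ consecutive pseudocycles are complete. A run is \emph{fair} if every $t_k$ is finite. Equivalently, every node activates infinitely often and every $\beta(t,i,j)$ tends to infinity.

Let $\last_i(t)$ be the last activation of $i$ in $(\tau,t]$, or $\min(t,\tau)$ if there is none. Then $x_i(t)=x_i(\last_i(t))$, and for all $i$ and $j$:
\begin{equation}
\label{eq:fresh}
t\ge t_{k+1}\ \Rightarrow\ \last_i(t)>t_k\ \text{ and }\ \beta(\last_i(t),i,j)\ge t_k.
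\end{equation}

\begin{definition}[Convergence]
Over a given class of runs, $F$ converges
\begin{itemize}
\item \emph{eventually} if it has a fixed point $x^*$ such that every fair run in the class has $x(t)=x^*$ for all large $t$;
\item \emph{uniformly} if it has a fixed point $x^*$ and there is a $k^*$ such that every run in the class has $x(t)=x^*$ for all $t\ge t_{k^*}$.
\end{itemize}
Convergence is \emph{static} if only static runs are considered, from every initial state in $S$, and \emph{dynamic} if all histories are considered.
\end{definition}
Static eventual convergence is the classical notion. Static uniform convergence is the static notion of~\cite{dynamic,relaxation}. Dynamic uniform convergence is the requirement that~\cite{dynamic} places on an epoch, here imposed regardless of what the earlier epochs computed.

\subsection{Previous results}

Define a sequence of boxes by
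\begin{equation*}
B(0)=S,\qquad B(k+1)=\prod_{i\in V}F_i(B(k)).
\end{equation*}
By induction they are nested.

\begin{definition}[ACO on $S$]
$F$ is an \emph{ACO on $S$} if some $B(k)$ is a single point.
\end{definition}
This agrees with the usual definition~\cite{uresin,dynamic} when the outermost box is $S$, since any boxes with $B'(0)=S$ and $F(B'(k))\subseteq B'(k+1)$ satisfy $B(k)\subseteq B'(k)$. Gurney~\cite{gurney} gives an equivalent ultrametric form of the box condition.

The effect of the channel model on routing was studied by Jaggard, Ramachandran \& Wright~\cite{jaggard}, who compare models by simulating the executions of one in another. Lemma~\ref{lem:loss} below is a simulation of that kind. For Boolean networks, non-decreasing read times appear as the cuttable update mode, whose trajectories are compared with those of other modes in~\cite{gadouleau}. Earlier hardness results include PSPACE-completeness for a model of BGP convergence~\cite{fabrikant} and for the stabilisation of stateless protocols without queues~\cite{dolev}. Chiesa et al.~\cite{chiesa} simulate general computation with BGP configurations, under assumptions on message timing.

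The closest undecidability results concern finite automata joined by queues. With reliable queues these simulate Turing machines~\cite{brand}. With lossy queues, reachability is decidable~\cite{aj1}, while recurrent reachability~\cite{aj2}, boundedness and termination from all configurations~\cite{mayr} are not. Those reductions rely on a control state that is updated atomically as each message is consumed. The nodes of an asynchronous iteration have no such state, so the reductions do not apply to them directly.

\section{In-order asynchronous iterations}
\label{sec:inorder}

\subsection{Model}

We use the convention $\beta(\tau,i,j)=0$.

\begin{definition}[In-order and lossless runs]
A run is \emph{in-order} if each $\beta(t,i,j)$ is non-decreasing in $t$. It is \emph{lossless} if for all $t>\tau$ and all $i,j$ we have $\alpha(t)=V$ and $\beta(t,i,j)-\beta(t-1,i,j)\in\{0,1\}$.
\end{definition}
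An in-order channel may skip values but never returns to an older one. In a lossless run no value is skipped and the receiver reacts to every arrival, although delays may grow. The distinction turns out not to affect convergence.

\begin{lemma}
\label{lem:loss}
Each of the four notions of convergence holds over in-order runs if and only if it holds over lossless runs.
\end{lemma}
\begin{proof}
Lossless runs are in-order. Conversely, given an in-order run $x$, we construct a lossless run $x'$ with the same history, and an increasing map $\varphi$, such that $x'(\varphi(t))=x(t)$ for $t\ge t_1$ and $t'_k\le\varphi(t_{2k})$ whenever $t_{2k}$ is finite. This transfers each notion from $x'$ to $x$.

Let $\varphi(t)=t$ for $t\le\tau$ and $\varphi(t)=2\varphi(t-1)+1$ for $t>\tau$. For $t\ge\tau$ put
\begin{equation*}
\beta'(\varphi(t),i,j)=\varphi\big(\last_j(\beta(\last_i(t),i,j))\big).
\end{equation*}
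This is $0$ at $t=\tau$, is non-decreasing, and is at most $\varphi(t-1)$ for $t>\tau$. The interval $(\varphi(t-1),\varphi(t)]$ contains $\varphi(t-1)+1$ times. We can therefore fill in $\beta'$ with increments of $0$ or $1$, and $\beta'(s,i,j)<s$ holds throughout. This defines $x'$.

We claim that $x'_i(\varphi(t))=x_i(t)$ whenever $t\le\tau$ or $\last_i(t)>\tau$. The first case is clear. In the second, node $i$ reads $x'_j(\varphi(s_j))$, where $s_j=\last_j(\beta(\last_i(t),i,j))<t$. Either $s_j\le\tau$ or $j$ activates at $s_j$, so by induction this value is $x_j(s_j)=x_j(\beta(\last_i(t),i,j))$. The claim follows, and it covers every node once $t\ge t_1$.

Finally, two applications of~\eqref{eq:fresh} give $\beta'(\varphi(t_{k+2}),i,j)\ge\varphi(t_k)$. Hence $[\varphi(t_k),\varphi(t_{k+2})]$ is a pseudocycle of $x'$.
\end{proof}

From now on, convergence is over in-order runs unless we say otherwise.

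\subsection{Finite witnesses}

The next two lemmas give the upper bounds in the table. Both use standard methods for lossy channels. A \emph{subword} need not be contiguous. Call a run \emph{periodic} if there is a $P\ge1$ such that, for all large $t$, we have $x(t+P)=x(t)$, $\alpha(t+P)=\alpha(t)$ and $\beta(t+P,i,j)=\beta(t,i,j)+P$.

\begin{lemma}
\label{lem:periodic}
Let $S$ be finite. If some fair in-order run differs from $x^*$ infinitely often, then so does a periodic fair in-order run with the same history. Static and dynamic eventual convergence are in $\Pi^0_1$.
\end{lemma}
\begin{proof}
Let $q_{ij}(t)$ be the word $x_j(\beta(t,i,j))\cdots x_j(t-1)$. Choose infinitely many times after $\tau$, separated by pseudocycles, at which $x$ takes one and the same value other than $x^*$. By Higman's lemma~\cite{higman}, in any infinite sequence of $n^2$-tuples of words over a finite alphabet, some tuple is componentwise a subword of a later one. So two of the chosen times $a<b$ satisfy:
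\begin{enumerate}[label=(W\arabic*),leftmargin=1.5cm]
\item $x(a)=x(b)\ne x^*$;
\item every node activates in $(a,b]$, and $\beta(b,i,j)\ge a$ for all $i,j$;
\item $q_{ij}(a)$ is a subword of $q_{ij}(b)$ for all $i,j$.
\end{enumerate}

Now take any finite in-order run up to time $b$ with these properties, and let $P=b-a$. By (W3) there are increasing maps $e_{ij}:[\beta(a,i,j),a)\to[\beta(b,i,j),b)$ with $x_j(e_{ij}(s))=x_j(s)$. Extend them by $e_{ij}(s)=s+P$ for $s\ge a$. Continue the run beyond $b$ by setting, for $t>a$,
\begin{equation*}
\alpha(t+P)=\alpha(t),\qquad \beta(t+P,i,j)=e_{ij}(\beta(t,i,j)).
\end{equation*}
Every read is from the past. The run is in-order because $e_{ij}$ is increasing and its values are at least $\beta(b,i,j)$. Induction from (W1) gives $x(t+P)=x(t)$ for $t\ge a$. By (W2), $\beta(t+P,i,j)=\beta(t,i,j)+P$ for $t\ge b$, and the run is fair. It visits $x(a)$ infinitely often.

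Thus eventual convergence fails exactly when each of the finitely many fixed points $x^*$ has a finite run satisfying (W1)--(W3), with $\tau=0$ in the static case. Such runs can be enumerated.
\end{proof}

\begin{lemma}
\label{lem:fixedk}
For finite $S$ and given $F$, $x^*$ and $k$, it is decidable whether every static in-order run has $x(t)=x^*$ for all $t\ge t_k$. Static uniform convergence is therefore in $\Sigma^0_1$.
\end{lemma}
\begin{proof}
Reachability of a control state is decidable for a finite automaton with finitely many lossy queues~\cite{aj1}. For each initial state we build such an automaton, with one queue for each pair $(i,j)$. Its control stores the current state, the last message taken from each queue (initially $x_j(0)$ with tag $0$), a counter $\kappa\le k$ (initially $0$), and a set of marked nodes.

To simulate a time step it takes any number of messages from the queues and updates any set of nodes. It marks each updated node whose stored messages all have tag $\kappa$. If every node is marked and $\kappa<k$, it increments $\kappa$ and clears the marks. It then appends $x_j(t)$, tagged with $\kappa$, to each queue $(i,j)$.

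A loss only skips a message, which the receiver may do anyway. So the automaton produces exactly the static in-order runs, and $\kappa=k$ exactly when $t\ge t_k$. It remains to ask whether a step can end with $\kappa=k$ and a state other than $x^*$.
\end{proof}

\subsection{Stars}

All of our lower bounds use one simple kind of network.

\begin{definition}[Star]
Let $A$ be a finite set of \emph{letters}, let $*\notin A$, and let $f:(A\cup\{*\})^\nu\to A\cup\{*\}$ return $*$ whenever one of its arguments is $*$. The \emph{star} of $f$ has a \emph{hub} $0$ and \emph{mirrors} $1,\dots,\nu$, each with state set $A\cup\{*\}$, and
\begin{equation*}
F_0(x)=f(x_1,\dots,x_\nu),\qquad F_j(x)=x_0\quad(1\le j\le\nu).
\end{equation*}
\end{definition}
We sometimes add a \emph{timer}. This is a node with states $\{\go,*\}$ and constant update function $*$, whose state is an extra input to the hub. By~\eqref{eq:fresh}, the hub reads $*$ from the timer at every activation from $t_2$ onwards.

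In each of our networks the state in which every node holds $*$ is a fixed point. A run started there stays there, so it is the only candidate for $x^*$. No $F_i$ depends on $x_i$, so it makes no difference whether a node sees its own state with a delay.

Following a value back through mirror $j$ gives the time
\begin{equation*}
g_j(t)=\beta\big(\last_j(\beta(\last_0(t),0,j)),j,0\big).
\end{equation*}
By~\eqref{eq:fresh}, in any run of a star:
\begin{equation}
\label{eq:trace}
t\ge t_{k+2}\ \Rightarrow\ x_0(t)=f\big(x_0(g_1(t)),\dots,x_0(g_\nu(t))\big)\ \text{ and }\ t_k\le g_j(t)<t.
\end{equation}
The same holds with a timer, apart from the extra input. In an in-order run each $g_j$ is non-decreasing.

\begin{definition}[Periodic solution]
An \emph{$N$-map} is a non-decreasing $h:\Z\to\Z$ with $h(m+N)=h(m)+N$. A \emph{periodic solution} of $f$ is a sequence $w:\Z\to A$ of some period $N$, together with $N$-maps $h_1,\dots,h_\nu$, such that $w_m=f(w_{h_1(m)},\dots,w_{h_\nu(m)})$ for all $m$.
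\end{definition}

\begin{lemma}
\label{lem:star}
The star of $f$ has dynamic eventual convergence if and only if $f$ has no periodic solution.
\end{lemma}
\begin{proof}
If convergence fails, take the periodic run from Lemma~\ref{lem:periodic}. The hub holds a letter infinitely often, as otherwise the mirrors would also settle at $*$. For large $t$ we have $x_0(t+P)=x_0(t)$ and $g_j(t+P)=g_j(t)+P$. Use these identities to extend the tails of $x_0$ and $g_j$ to all of $\Z$. By~\eqref{eq:trace}, each $g_j$ maps the set $\{t:x_0(t)\neq *\}$ into itself. Numbering this set in increasing order gives a periodic solution.

Conversely, take a periodic solution. After subtracting multiples of $N$ from the $h_j$, there is a $\tau$ with $m-\tau\le h_j(m)\le m-2$ for all $j$ and $m$. Put $x_0(t)=w_t$, and $x_j(t)=w_{t-1}$ for each mirror $j$. For $t>\tau$ let $\alpha(t)=V$, let $\beta(t,0,j)=h_j(t)+1$ for each mirror $j$, and let all other reads be at time $t-1$. This is a fair in-order run in which $*$ never occurs.
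\end{proof}

\section{Results}
\label{sec:results}

\subsection{Dynamic uniform convergence is equivalent to ACO}

We begin with the decidable entry. Sufficiency is the argument of~\cite{uresin,dynamic}. For necessity, the point is that a long enough history lets an in-order run imitate reordering for any given number of pseudocycles.

\begin{theorem}
\label{thm:du}
For any $S$, finite or not, $F$ has dynamic uniform convergence over in-order runs if and only if it is an ACO on $S$. In that case it converges uniformly over all runs. For finite $S$ the condition can be tested in time polynomial in the table of $F$, and one may take $k^*=\sum_i(|S_i|-1)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:fresh} and induction, every run has $x(t)\in B(k)$ for $t\ge t_k$. If $B(k)=\{x^*\}$ then $F(x^*)\in B(k+1)\subseteq B(k)$, so $x^*$ is a fixed point and convergence is uniform. For finite $S$ the boxes shrink strictly until they become constant, which gives the bound and the test.

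For the converse, take any $k$ and any $y\in B(k+1)$. We define lists of states $W_{k+1},\dots,W_0$, with the entries of $W_l$ in $B(l)$. Let $W_{k+1}=(y)$. Obtain $W_l$ from $W_{l+1}$ by replacing each entry $v$ with $n$ entries $v^i\in B(l)$, one for each node $i$, such that $F_i(v^i)=v_i$.

Let the run begin with the concatenation $W_0W_1\cdots W_{k+1}$, where $W_0$ is the history. At the time of each later entry $v$ all nodes activate, and node $i$ reads every component at the time of $v^i$. After the last entry, let all nodes activate and read at time $t-1$. This run is in-order. If $a_l$ is the time at which $W_l$ begins, then $[a_l,a_{l+1}]$ is a pseudocycle for $1\le l\le k$. So $y$ occurs at a time $a_{k+1}\ge t_k$. Uniform convergence therefore forces $B(k^*+1)=\{x^*\}$.
\end{proof}

\subsection{Eventual convergence is undecidable}

The reduction has three parts. We first express a tiling problem in terms of periodic sequences. We then construct an $f$ whose periodic solutions must encode such sequences. Finally we apply Lemma~\ref{lem:star}.

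\subsubsection{Tiling lemma}

A Wang tile is a unit square with coloured sides, and adjacent tiles must agree on their common side. Given a non-empty finite set of Wang tiles, it is $\Sigma^0_1$-complete to decide whether they tile some \emph{white rectangle}, meaning a rectangle whose whole boundary is white. A reduction from Post's correspondence problem is given in~\cite[Lemma~3.2]{yang}. The larger tiles used there can be cut into unit squares using fresh colours.

\begin{definition}[Pattern]
Let $T$ be a finite set, let $T_0\subseteq T$, and let $H,U\subseteq T\times T$. A \emph{pattern} is a periodic sequence $a:\Z\to T$ that takes some value in $T_0$ and for which there are integers $d,e$ with $(a_m,a_{m+d})\in H$ and $(a_m,a_{m+e})\in U$ for all $m$.
\end{definition}

\begin{lemma}
\label{lem:tiles}
From a non-empty finite set of Wang tiles one can compute $T,T_0,H,U$, with $|T|\ge2$, such that:
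\begin{enumerate}[label=(T\arabic*),leftmargin=1.5cm]
\item if $a\in T_0$, $(a,a')\in H$ and $(a,a'')\in U$, then $a,a',a''$ are distinct;
\item if a white rectangle can be tiled, there is a pattern of period $P$ for every large $P$;
\item if there is a pattern, a white rectangle can be tiled.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ consist of a blank and of the Wang tiles decorated with a column mark and a row mark, each of which is \emph{first}, \emph{middle} or \emph{last}. Column marks first and last are allowed only if the left and right side respectively is white. Row marks first and last are allowed only if the bottom and top side respectively is white. Let $T_0$ be the set of tiles with both marks first.

Put $(a,a')\in H$ for every $a'$ if $a$ is blank or has column mark last. Otherwise require that $a'$ is not blank, fits to the right of $a$, has the same row mark as $a$, and has a column mark other than first. Define $U$ in the same way, with $a'$ above $a$ and with rows and columns exchanged. Comparing marks gives (T1).

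For (T2), take a tiled white rectangle with $p$ columns and $q$ rows. By joining four copies we may assume $p,q\ge2$. Mark its tiles by position, list the rows from bottom to top, pad with blanks to any length $P\ge pq$, and repeat. This is a pattern with $d=1$ and $e=p$.

For (T3), choose $m$ with $a_m\in T_0$ and put $\theta(u,v)=a_{m+ud+ve}$. Walk right from $(0,0)$. Until we meet column mark last, each next tile is non-blank, has row mark first, and has a column mark other than first. By periodicity $\theta(0,0)$ recurs, so we do meet column mark last, for the first time at $(p,0)$ say. Likewise, walking up, we first meet row mark last at some $(0,q)$. For $0\le u\le p$ and $0\le v\le q$, induction on $u+v$ shows that $\theta(u,v)$ is non-blank, has the column mark of $\theta(u,0)$ and the row mark of $\theta(0,v)$, and fits its left and lower neighbours in this range. These tiles form a white rectangle.
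\end{proof}

\subsubsection{Counting lemmas}

For a sequence $u$ of period $N$, let $\var(u)$ be the number of $m\in[0,N)$ with $u_m\ne u_{m+1}$. Number its constant blocks by setting $\blk_u(0)=0$ and $\blk_u(m+1)=\blk_u(m)+[u_m\ne u_{m+1}]$, where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

\begin{lemma}
\label{lem:count}
Let $u$ and $v$ have period $N$.
\begin{enumerate}
\item If $u_m=v_{h(m)}$ for an $N$-map $h$, then $\var(u)\le\var(v)$. If equality holds, then $\blk_v(h(m))-\blk_u(m)$ is constant.
\item If $u$ and $v$ take values in $\{0,1\}$ and $\var(u)=\var(v)>0$, then such an $h$ exists.
\end{enumerate}
\end{lemma}
\begin{proof}
If $u_m\ne u_{m+1}$ then $v$ changes between $h(m)$ and $h(m+1)$. So $\blk_v(h(m))-\blk_u(m)$ is non-decreasing. Over one period it increases by $\var(v)-\var(u)$, which proves the first part. For the second, match consecutive blocks of $u$ with consecutive blocks of $v$, starting from two blocks of equal value, and send each block to the first position of its partner.
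\end{proof}

We now define $f$. Take $T,T_0,H,U$ from Lemma~\ref{lem:tiles} and identify $T$ with $\{0,\dots,|T|-1\}$. Let $K=2|T|\ge4$ and $A=\Z_K\times T$. In a letter $(z,a)$ we call $z$ the \emph{clock} and $a$ the \emph{tile}. On six letters $(z_1,a_1),\dots,(z_6,a_6)$, the function $f$ returns
\begin{equation*}
(z,a)=(z_1-1,\ a_1)
\end{equation*}
if all of the following hold, and $*$ otherwise:
\begin{enumerate}[label=(C\arabic*),leftmargin=1.5cm]
\item $[z_2=0]=[z\in\{0,1\}]$;
\item $[z_3=0]=[z+2a=0]$, with the sum taken in $\Z_K$;
\item $z_4\equiv z\pmod 2$ and $(a,a_4)\in H$;
\item $z_5\equiv z\pmod 2$ and $(a,a_5)\in U$;
\item $a_6\in T_0$.
\end{enumerate}
The delays through mirrors 4 and 5 will play the parts of $d$ and $e$. This could fail if the tile changed while the parity of the clock did not, since the two delays could then vary unnoticed. Conditions (C1) and (C2) exclude that possibility.

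\begin{lemma}
\label{lem:rigid}
This $f$ has a periodic solution if and only if a white rectangle can be tiled.
\end{lemma}
\begin{proof}
Let $w_m=(z_m,a_m)$ be a periodic solution of period $N$, and let $\sigma(z,a)=(z+1,a)$. Then $\sigma(w_m)=w_{h_1(m)}$, so $w$ is not constant. Let $\bar w$ be $w$ with repetitions removed, so that $\bar w_{\blk_w(m)}=w_m$. It has period $\var(w)$. The sequences $\sigma(w)$ and $w$ have the same blocks, so Lemma~\ref{lem:count} gives an integer $s$ with $\sigma(\bar w_b)=\bar w_{b+s}$ for all $b$.

Call the pairs $(\bar w_b,\bar w_{b+1})$ in one period the \emph{steps}. The multiset of steps is invariant under applying $\sigma$ to both letters, so it splits into orbits of $K$ steps each. All steps in an orbit change $z$ by the same amount $\Delta\in\Z_K$, and change $z+2a$ by the same amount $\Delta'\in\Z_K$. Across the orbit, the starting values of $z$ and of $z+2a$ each run once through $\Z_K$. The number of steps in the orbit that change each of our three binary signals is therefore:
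\begin{equation}
\label{eq:orbit}
\begin{array}{ll}
{[z=0]}: & 0 \text{ if }\Delta=0,\quad 2\text{ otherwise};\\
{[z\in\{0,1\}]}: & 0 \text{ if }\Delta=0,\quad 2\text{ if }\Delta=\pm1,\quad 4\text{ otherwise};\\
{[z+2a=0]}: & 0 \text{ if }\Delta'=0,\quad 2\text{ otherwise}.
\end{array}
\end{equation}

By (C1) and Lemma~\ref{lem:count}, the second signal changes no more often than the first. Hence every orbit has $\Delta\in\{0,\pm1\}$. If $\Delta=\pm1$ then $\Delta'$ is odd. If $\Delta=0$ then the tile changes, and so does $2a$ modulo $K$. Thus $\Delta'\ne0$ in every orbit. By (C2), the third signal changes no more often than the first, so no orbit has $\Delta=0$.

Every step therefore changes the parity of $z$, and the sequence $z\bmod 2$ has the same blocks as $w$. Apply Lemma~\ref{lem:count} to (C3) and (C4), with $u=v=z\bmod2$. We obtain integers $d,e$ with
\begin{equation*}
\blk_w(h_4(m))=\blk_w(m)+d,\qquad \blk_w(h_5(m))=\blk_w(m)+e.
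\end{equation*}
By (C3)--(C5), the tiles of $\bar w$ form a pattern, and (T3) gives a white rectangle.

Conversely, suppose a white rectangle can be tiled. By (T2) there is a pattern $a$ whose period $P$ is coprime to $K$, and hence odd. Adding $P$ where needed, we may assume that $d$ and $e$ are even. Put $w_m=(m\bmod K,a_m)$ and $N=PK$. Choose $s$ with $s\equiv1\pmod K$ and $s\equiv0\pmod P$, and let
\begin{gather*}
h_1(m)=m+s,\qquad h_4(m)=m+d,\qquad h_5(m)=m+e,\\
h_6(m)=\max\{m'<m: a_{m'}\in T_0\}.
\end{gather*}
Since $\sigma(w_m)=w_{m+s}$, the steps form $P$ orbits, each with $\Delta=1$. By~\eqref{eq:orbit}, all three binary signals change $2P$ times per period. The second part of Lemma~\ref{lem:count} supplies $h_2$ and $h_3$.
\end{proof}

\subsubsection{Undecidability}

\begin{theorem}
\label{thm:de}
For finite $S$, dynamic eventual convergence over in-order runs is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard for seven nodes, even under the promise that all static runs, in order or not, converge to one fixed point within five pseudocycles.
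\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:periodic}. By Lemmas~\ref{lem:star} and~\ref{lem:rigid}, the star of $f$ converges exactly when no white rectangle can be tiled.

It remains to verify the promise. The hub copies its tile from mirror 1. In a static run, every letter held by the hub therefore has the tile of $x_0(0)$ or of $x_1(0)$. Suppose that $x_0(t)\ne *$ for some $t\ge t_4$, and let $s=g_6(t)\ge t_2$. By~\eqref{eq:trace}, (C3)--(C5) and (T1), the letters $x_0(s)$, $x_0(g_4(s))$ and $x_0(g_5(s))$ have three distinct tiles, a contradiction. So the hub holds $*$ from $t_4$ onwards, and every node does from $t_5$ onwards.
\end{proof}

For the static problem, a timer lets the network manufacture its own history.

\begin{theorem}
\label{thm:se}
For finite $S$, static eventual convergence over in-order runs is $\Pi^0_1$-complete, even for eight nodes.
\end{theorem}
\begin{proof}
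Membership is Lemma~\ref{lem:periodic}. Add a timer to the star of $f$, and fix a permutation $\pi$ of $A\cup\{*\}$ consisting of a single cycle. Let the hub compute $\pi(x_6)$ when the timer shows $\go$, and $f(x_1,\dots,x_6)$ otherwise.

Suppose no white rectangle can be tiled. In a fair static in-order run of the new network, the hub and mirrors form a fair in-order run of the original star with start time $t_2$. So the run converges by Lemmas~\ref{lem:star} and~\ref{lem:rigid}.

Otherwise, take the periodic solution constructed in Lemma~\ref{lem:rigid}. Subtract multiples of $N$ from $h_1,\dots,h_5$ so that $h_j(m)<m$. Choose $D\ge0$ with $a_D\in T_0$ and with $h_j(m)\ge0$ for all $j$ and all $m>D$. Note that $h_6(m)\ge D$ for $m>D$.

Start with the timer at $\go$, and activate the hub and the other nodes alternately. The other nodes always read at time $t-1$. At first the hub reads mirror 6 at time $t-1$ and everything else at time $0$. The mirrors then run repeatedly through the cycle $\pi$. So they have activation times $s_0<\dots<s_D$ at which they all hold $w_0,\dots,w_D$ respectively.

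For $m>D$ put $s_m=s_{m-1}+2$. At time $s_m-1$, let the hub read each mirror $j$ at time $s_{h_j(m)}$, and read itself and the timer at time $s_{m-1}$. It computes $w_m$, which the mirrors copy at time $s_m$. Between activations the hub's read times stay unchanged. This run is fair and does not converge. It is in-order, on mirror 6 because $h_6(m)\ge D$.
\end{proof}

\subsection{Static uniform convergence is undecidable}

Periodic solutions are of no use here, as uniform convergence can fail through a family of finite runs. Instead we make a star execute a machine with one lossy queue. The machine may fill its queue while the timer shows $\go$, and must drain it afterwards. Draining a long queue can take many pseudocycles.

\subsubsection{Queue lemma}

A \emph{queue machine} is a nondeterministic machine with finitely many control states and a queue of symbols from a finite alphabet. Each instruction leads from one control state to another and pushes one symbol at the back. A \emph{grow} instruction pops nothing, and a \emph{rotate} instruction pops a specified symbol from the front. In a \emph{lossy} computation, any number of symbols may also be discarded from the front before each instruction.

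The next lemma adapts the known proofs that boundedness is undecidable for reset nets and lossy machines~\cite{dufourd,mayr}. We include a proof because the bound must hold from arbitrary configurations.

\begin{lemma}
\label{lem:queue}
From a Turing machine $M$ one can compute a queue machine with a control state $q_0$ and a symbol $\#$ such that:
\begin{enumerate}[label=(Q\arabic*),leftmargin=1.5cm]
\item every grow instruction pushes $\#$ and leads to $q_0$, and every instruction from $q_0$ is a rotate;
\item if $M$ does not halt on blank tape, then from state $q_0$ and queue $\#$ the machine reaches arbitrarily long queues without loss;
\item if $M$ halts, then for every $\ell$ there is an $L$ such that no lossy computation, started in any control state with at most $\ell$ symbols, ever has more than $L$ symbols.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $M$ is deterministic, has a one-way infinite tape, and visits every cell if it does not halt. A \emph{snapshot} is a word of tape symbols in which exactly one cell is marked with a state of $M$. Let $I_l$ be the initial snapshot of length $l$. Call a word \emph{full} if it is empty or is a snapshot whose last cell is marked. Define a partial map $\Phi$ as follows. If $u$ is full, $\Phi(u)=I_{|u|+1}$. If $u$ is any other snapshot, $\Phi(u)$ is the snapshot of the same length after one step of $M$, if there is such a step.

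The machine works in \emph{passes}, which begin and end in $q_0$. A pass pops a word $u\#$, where $u$ contains no $\#$, and pushes $\Phi(u)\#$. It first guesses whether $u$ is full. If so, it pushes $I_{|u|+1}$ while popping $u\#$, and then pushes $\#$ with a grow instruction. If not, it uses only rotations, guessing one symbol ahead to compute each output. It blocks if a guess is wrong or $\Phi(u)$ is undefined. Only the last instruction of a pass pushes $\#$. This gives (Q1) and (Q2).

Suppose that $M$ halts after using fewer than $n_0$ cells. Call $u$ \emph{genuine} if it arises from some $I_l$ by zero or more length-preserving applications of $\Phi$. For a word $u$ without $\#$, define
\begin{equation*}
\omega(u)=\begin{cases}
1+\max(|u|,n_0) & \text{if $u$ is genuine}\\
1+\max(|u|+1,n_0) & \text{otherwise.}
\end{cases}
\end{equation*}
A genuine full word is shorter than $n_0$, and hence $\omega(\Phi(u))\le\omega(u)$ whenever $\Phi(u)$ is defined. Also $\omega(v)\le\omega(u)$ if $v$ is a subword of $u$, and $\omega(uv)\le\omega(u)+\omega(v)$.

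Just after a $\#$ is pushed, the machine is in $q_0$ and the queue has the form $u_1\#\cdots u_s\#$. Give it weight $\sum_i\omega(u_i)$, which is at least its length. If the next pass is completed, it removes a prefix $u_1\#\cdots u_r\#$ and appends $\Phi(u)\#$ for some subword $u$ of $u_1\cdots u_r$. It may also discard further symbols before a final grow instruction. By the three inequalities, the weight does not increase.

The queue only becomes longer when a $\#$ is pushed. After the first such push its length is at most $\ell+1$, so its weight is at most $L=(\ell+1)(n_0+1)$. This proves (Q3).
\end{proof}

\subsubsection{Construction}

Add a new control state to the machine. From every control state, including the new one, add a \emph{shrink} instruction that leads to the new state, pops any two symbols and pushes a dummy symbol. Only a shrink can follow a shrink.

A \emph{move} $c$ consists of an instruction and a residue $\ptr(c)\in\Z_3$. Let $\pop(c)$ be $0$, $1$ or $2$ for a grow, rotate or shrink respectively. Identify the moves with $1,\dots,R$, where $R\ge3$, and let $A=\Z_{3R}\times\{1,\dots,R\}$. Write the clock of a letter $(z,c)$ as $z=R\rho+o$, with \emph{colour} $\rho\in\Z_3$ and \emph{offset} $0\le o<R$.

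The network is a star with five mirrors and a timer. On letters $(z_1,c_1),\dots,(z_5,c_5)$, the hub returns a letter $(z,c)$ if
\begin{enumerate}[label=(D\arabic*),leftmargin=1.5cm]
\item $z_1=z-1$ and $z_2=z-2$;
\item $c=c_1$, if $z$ has non-zero offset;
\end{enumerate}
and if, when $z$ has offset zero,
\begin{enumerate}[label=(D\arabic*),leftmargin=1.5cm,start=3]
\item $z_3=z-c$ and $z_4=z-(R+1-c)$;
\item the instruction of $c$ starts in the state where that of $c_1$ ends;
\item $\ptr(c)=\ptr(c_1)+\pop(c)$, and $\ptr(c)$ is the colour of $z_5$;
\item if $c$ is a rotate, it pops the symbol that $c_5$ pushes;
\item if $c$ is not a shrink, the timer shows $\go$.
\end{enumerate}
At most one letter satisfies these conditions. If none does, or if a mirror shows $*$, the hub returns $*$.

Mirrors 1 and 2 keep time, and mirror 5 acts as the queue. Mirrors 3 and 4 choose the next move. A larger $c$ requires an earlier read on mirror 3 and a later read on mirror 4, which will prevent a choice from being revised.

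\subsubsection{Agreement lemmas}

Fix a static in-order run from any initial state. Let $w_1,w_2,\ldots$ be the letters computed by the hub at its activations, in order, omitting $*$. Each value read from mirror $j$ in computing $w_m$ is a letter, and has a \emph{position} $h_j(m)<m$. The position is $-1$ if the value originates in the mirror's initial state, $0$ if it originates in the hub's initial state, and $m'$ if it originates in the computation of $w_{m'}$. Each $h_j$ is non-decreasing.

Divide $w_1,w_2,\ldots$ into maximal consecutive stretches with the same clock. Call these \emph{generations} $1,2,\ldots$.

\begin{lemma}
\label{lem:clock}
Suppose there are at least three generations. Then every letter of generation $g\ge2$ reads generation $g-1$ on mirror 1. In particular the clock increases by one from each generation to the next.
\end{lemma}
\begin{proof}
By (D1), both $h_1$ and $h_2$ increase strictly when a new generation begins, and neither points into the current generation. They also point to different clocks. So the first letter of generation 2 reads position $0$ on one of these mirrors and generation 1 on the other.

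Let generation 1 have clock $z$. If it is mirror 2 that reads generation 1, then generation 2 has clock $z+2$. The first letter of generation 3 would read generation 1 or 2 on both mirrors. But no two of the clocks $z$ and $z+2$ differ by one in $\Z_{3R}$. So it is mirror 1 that reads generation 1.

Now suppose that the first letter of generation $g$ reads generation $g-1$ on mirror 1. By monotonicity, so do the other letters of generation $g$. The first letter of generation $g+1$ must read a different clock, and hence reads generation $g$. The result follows by induction.
\end{proof}

When there are at least three generations we group them into \emph{rounds}. Round 0 begins with generation 1, and each later generation of offset zero begins a new round. By Lemma~\ref{lem:clock}, a round has at most $R$ generations, offsets do not decrease within it, and all its letters have one colour. The colour increases by one from round to round.

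\begin{lemma}
\label{lem:agree}
For $r\ge3$, all letters of round $r$ carry the same move, which we denote by $c^r$.
\end{lemma}
\begin{proof}
Call the letters in the first generation of a round $r\ge1$ its \emph{leaders}. By (D3), they read the colour of round $r-1$ on mirror 3. So $h_3$ increases strictly from the leaders of one round to those of the next, and the leaders of round 3 have $h_3\ge1$. Among rounds $0$ to $3$, only round 2 has the colour they need, so they read round 2. Inductively, the leaders of round $r+1$ read one of the rounds $r-1,r,r+1$, and the colour forces round $r$. The same argument applies to mirror 4.

A leader of round $r\ge3$ with move $c$ thus reads round $r-1$ at offset $R-c$ on mirror 3, and at offset $c-1$ on mirror 4. Neither offset can decrease from one leader of the round to the next. So all its leaders have the same move. The later generations of the round copy this move, by (D2) and Lemma~\ref{lem:clock}.
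\end{proof}

\subsubsection{Simulation lemmas}

\begin{lemma}
\label{lem:halts}
If $M$ halts, the network has static uniform convergence.
\end{lemma}
\begin{proof}
Let $L$ be the bound in (Q3) for $\ell=10$. We first show that, in any static in-order run, at most $G=R(L+15)$ generations begin after time $t_2$. This is clear if there are fewer than three generations or if round 14 is never reached, so assume otherwise.

For $r\ge3$, let $\lambda(r)$ be the round that the first letter of round $r$ reads on mirror 5. Here positions $-1$ and $0$ count as rounds $-2$ and $-1$. Then $\lambda$ is non-decreasing and $\lambda(r)\le r-1$. For $r\ge4$, the first letter of round $r$ reads the move $c^{r-1}$ on mirror 1. By (D4), $c^r$ can follow $c^{r-1}$. By (D5), the colour read on mirror 5 has advanced by $\pop(c^r)$ since the first letter of round $r-1$.

So $\lambda(r)>\lambda(r-1)$ unless $c^r$ is a grow. By (Q1) no two consecutive moves are grows, and hence $\lambda(13)\ge-2+5=3$. For $r\ge14$, the difference $\lambda(r)-\lambda(r-1)$ is non-negative and congruent to $\pop(c^r)$ modulo 3. It is therefore at least $\pop(c^r)$.

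For $r\ge13$, define the queue after round $r$ to consist of the symbols pushed by $c^{\lambda(r)+1},\dots,c^r$. It is never empty, and after round 13 it has at most $10$ symbols. Each later round $r$ removes at least $\pop(c^r)$ symbols from the front and pushes one. For a rotate, the last symbol removed is the specified one, by (D6). Up to their first shrink, the rounds from 14 onwards therefore form a lossy computation, and the queue has at most $L$ symbols. Only shrinks follow, and each shortens the queue. So at most $L$ of these rounds are shrinks.

By (D7), every round $r\ge14$ that begins after $t_2$ is a shrink. Hence at most $L+14$ rounds begin after $t_2$. Allowing for the round in progress at $t_2$ gives the bound $G$.

Now suppose that $x_0(t)\ne *$ for some $t\ge t_{2k+2}$. Applying $g_1$ repeatedly,~\eqref{eq:trace} gives times $t=s_0>s_1>\dots>s_k\ge t_2$ at which the hub holds computed letters. By (D1), consecutive ones have different clocks. So a generation begins in each interval $(s_{i+1},s_i]$, and $k\le G$. The hub thus holds $*$ from $t_{2G+4}$ onwards, and every node does from $t_{2G+5}$ onwards.
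\end{proof}

\begin{lemma}
\label{lem:loops}
If $M$ does not halt, the network does not have static uniform convergence.
\end{lemma}
\begin{proof}
Fix $k\ge1$. By (Q2) there is a computation without loss from state $q_0$ and queue $\#$ to a queue of length $2\cdot3^k$. Continue it with shrinks until one symbol is left. Number its instructions from 1, and let instruction 0 be a grow, which accounts for the initial $\#$. Put $\lambda(0)=-1$, and let $\lambda(r)-\lambda(r-1)$ be the number of symbols popped by instruction $r$. The queue after instruction $r$ has length $r-\lambda(r)$, and $0\le\lambda(r)<r$ for $r\ge1$. Let $c^r$ be instruction $r$ together with the residue $\lambda(r)\bmod3$, and put
\begin{equation*}
w_m=\big(m\bmod 3R,\ c^{\lfloor m/R\rfloor}\big).
\end{equation*}

Start the timer at $\go$, mirror 2 at $(-1,c^0)$, and the other nodes at $w_0$. The hub activates at even times and the other nodes at odd times. We arrange that the hub computes $w_m$ at time $2m$, so that the mirrors hold $w_m$ at time $2m+1$. With $r=\lfloor m/R\rfloor$, let the hub read mirrors $1,\dots,5$ at the times $2m'+1$, where $m'$ is respectively
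\begin{equation*}
m-1,\qquad m-2,\qquad Rr-c^r,\qquad Rr-(R+1-c^r),\qquad R\lambda(r).
\end{equation*}
As exceptions, it reads mirror 2 at time $0$ when $m=1$, and mirrors 3, 4 and 5 at time $0$ when $r=0$. It reads the timer at time $0$ until the shrinks begin. The hub's read times stay unchanged between its activations, and all other reads are at time $t-1$. All read times are non-decreasing and (D1)--(D7) hold, so the hub does compute $w_m$. After the last round, let all nodes activate and read at time $t-1$.

Let $s_r$ be the time at which $w_{Rr+R-1}$ is computed. Suppose that only shrinks follow instruction $r$, and that the queue then has length $\ell\ge6$. Put $j=\lceil(\ell+1)/2\rceil$. Then $\lambda(r+j)=r-\ell+2j\ge r+1$, so all the hub's reads at time $s_{r+j}$ are later than $s_r$. Hence $[s_r,s_{r+j}]$ is a pseudocycle, and after it the queue has length $\ell-j\ge\ell/3$. Starting from length $2\cdot3^k$, we can do this $k$ times. The hub therefore holds a letter at some time $t\ge t_k$.
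\end{proof}

\subsubsection{Undecidability}

\begin{theorem}
\label{thm:su}
For finite $S$, static uniform convergence over in-order runs is $\Sigma^0_1$-complete, even for seven nodes.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:fixedk}. Lemmas~\ref{lem:halts} and~\ref{lem:loops} give a reduction from the halting problem.
\end{proof}

\subsection{Consequences}

The theorems limit what can be achieved by proof rules, by bounds on convergence time, and by testing.

\begin{corollary}
For finite iterations over in-order runs:
\begin{enumerate}
\item No system of finite, algorithmically checkable certificates is both sound and complete for static, or for dynamic, eventual convergence.
\item Among seven-node iterations with static uniform convergence, the least valid $k^*$ is not bounded by any computable function of $|S|$.
\item If a seven-node star fails dynamic eventual convergence, then for some $d$ it has a fair in-order run with all delays $t-\beta(t,i,j)\le d$ that does not settle at $*$. The least such $d$ is not bounded by any computable function of $|S|$.
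\end{enumerate}
\end{corollary}
\begin{proof}
A certificate system as in the first part would make a $\Pi^0_1$-complete set recursively enumerable. A computable bound in the second part, together with Lemma~\ref{lem:fixedk}, would contradict Theorem~\ref{thm:su}. In the third part, $d$ exists by Lemma~\ref{lem:periodic}. For fixed $d$, the last $d$ states and the current delays form a finite-state system, so the existence of such a run is decidable. A computable bound would thus contradict the reduction in Theorem~\ref{thm:de}.
\end{proof}

The second part should be compared with Theorem~\ref{thm:du}, where any bound that holds for all histories can be taken to be $\sum_i(|S_i|-1)$.

\section{Conclusion}
\label{sec:conclusion}

For finite iterations over in-order channels, three of the four notions of convergence are undecidable, so the converse theorem of \UD{} has no effective analogue for them. The fourth asks for convergence within a bounded number of pseudocycles whatever earlier epochs have left behind. It is equivalent to the box condition, and is the same for lossless, in-order and unrestricted runs. This supports the style of correctness proposed in~\cite{dynamic}, provided it is demanded for arbitrary earlier epochs. If the earlier epochs are instead specified in advance, the static problem is a special case and Theorem~\ref{thm:su} applies.

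Several questions remain. Our reductions fix the number of nodes and let the state sets grow. We do not know the least number of nodes that gives undecidability, or what happens when the number of states per node is fixed instead. The hub's function is also not of the best-route form used by Bellman--Ford protocols. Our results therefore do not contradict the suggestion in~\cite{routing} that the channel model is irrelevant to routing, but they show that any such independence must come from the special structure of routing.

\end{document}
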